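\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bc}{\mathbf c}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTu}{\mathrm{OPT}_{\mathrm{unc}}}

\begin{document}
\title{\bf An Empty-Ball Proof of Nearest-Neighbour Coverage for Exact SSE Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Raykov and Little proved that, for a random sample from a regular density,
the clusters of an optimal \(K\)-means partition are connected in a sparse
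nearest-neighbour graph with high probability. Their proof handles the
dependence of the clusters on the sample by Vapnik-Chervonenkis theory. We
give an elementary proof. A disconnected optimal cluster leaves a ball that
contains no observation from any cluster. The existence of such a ball is
an event about the sample alone, and Markov's inequality bounds its
probability. This yields their finite-sample theorem under the same
assumptions and at the same neighbour rank, for all optimal partitions at
once, with an error term \(2(2en/V)^Ve^{-n\eta/4}\) reduced to
\(\eta^{-1}e^{-n\eta}\). On compact ball support, moving a single centre
replaces their analysis of population optima and their uniform law of large
numbers. It shows that \(O(\log n)\) neighbours suffice, with an explicit
constant.
\end{abstract}

\noindent{\it Keywords:} Connected partitions; \(K\)-means;
Nearest-neighbour graphs; Random coverings

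\section{Introduction}
\label{sec:intro}

Euclidean \(K\)-means seeks a partition of \(n\) observations with the least
within-cluster sum of squared errors (SSE). Each optimal cluster lies in the
Voronoi cell of its mean, and exact algorithms exploit this fact
\citep{inaba1994,bai2026}. \citet{raykov2026} proposed a different use of
geometry. They build a graph on the observations, called a scaffold, and
minimize SSE by dynamic programming over partitions into connected sets.
The result is a global optimum precisely when the scaffold \emph{covers}
one, meaning that all its clusters are connected. Their main result,
Theorem~2, bounds the probability that the \(q\)-nearest-neighbour graph
fails to do so. Their Corollary~1 deduces that \(q=O(\log n)\) suffices for
a density on a ball that is bounded above and below.

Logarithmic neighbour counts are familiar from the connectivity of a whole
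sample \citep{balister2005} and of clusters fixed in advance by the density
\citep{maier2009}. The additional difficulty here is that the cells are
fitted to the points that must connect them. Raykov and Little therefore
consider all intersections of a small ball with a possible cell. They bound
the growth function and the Vapnik-Chervonenkis (VC) dimension of this
family, verify measurability through analytic sets, and apply the
\(\varepsilon\)-net theorem of \citet{haussler1987}. Fill radii and minimum
spanning trees then convert the sampling statement into connectivity. We
know of no other proof.

We show that no family of cells is needed. A gap in one cluster contains a
whole ball in the interior of that cluster's cell, where no other cluster
has any point. It is therefore enough to rule out empty balls, and the
fitted centres disappear from the sampling argument. An empty ball in turn
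forces the set of locations far from the sample to have substantial mass,
while the expected mass of that set is exponentially small.

The individual tools are not new. We retain from Raykov and Little the
localization of the centres, which follows \citet{pollard1981}, and the
Bernstein bound on neighbour counts; these two steps produce constants that
appear in their statement. The midpoint of a gap and the contraction of a
ball within a convex cell also occur in their Proposition~6 and Lemma~1. The
midpoint step is the classical reason why a minimum spanning tree lies in
the Gabriel graph \citep{matula1980}. Averaging the uncovered mass goes back
to \citet{robbins1944} and \citet{rogers1957}, and empty balls in random
samples have been studied in much finer detail than we need
\citep{janson1986,reznikov2016}. For the corollary we delete one centre and
reinsert it elsewhere, a standard device in clustering and quantization
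\citep{kanungo2004,gruber2004,ostrovsky2012}. Our contribution is the
reduction of scaffold coverage to these elementary steps.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:coverage}
states the deterministic reduction, then the finite-sample theorem and the
logarithmic rate. The appendices contain the proofs, in which the only
quoted estimates are the inequalities of Markov and Bernstein.

\section{Optimal partitions and neighbour graphs}
\label{sec:setting}

Let \(\bx_1,\ldots,\bx_n\in\mathbb R^d\) and \(2\le K\le n\). A partition
\(\ell=\{A_1,\ldots,A_K\}\) of \(\{1,\ldots,n\}\) into nonempty blocks with
means \(\bc_1,\ldots,\bc_K\) has loss
\(\mathrm{SSE}(\ell)=\sum_k\sum_{i\in A_k}\|\bx_i-\bc_k\|^2\). Its minimum is
\(\OPTu(K)\), and a partition attaining it is \emph{optimal}. For a graph
\(H\) on the indices, \(\OPT(H,K)\) is the minimum over partitions for which
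every induced graph \(H[A_k]\) is connected, or \(+\infty\) if there are
none.

For an arbitrary list \(\bc'\) of \(K\) centres, put
\(\mathcal Q_n(\bc')=n^{-1}\sum_i\min_k\|\bx_i-\bc'_k\|^2\). The means
\(\bc\) of an optimal partition satisfy
\begin{equation}
n\mathcal Q_n(\bc)\le\OPTu(K)\le n\mathcal Q_n(\bc')
\qquad\text{for every }\bc'.
\label{eq:lloyd}
\end{equation}
The first inequality holds term by term. For the second, group the
observations by a nearest centre of \(\bc'\), split groups until there are
\(K\), and recentre each at its mean. Taking \(\bc'=\bc\) forces equality in
every term of the first. We have recovered two standard facts
\citep{lloyd1982,inaba1994}: \(\bc\) minimizes \(\mathcal Q_n\), and each
observation is at least as close to its own mean as to any other.

The graph \(G_r\) joins observations at distance at most \(r\). Observation
\(i\) \emph{lists} \(j\ne i\) if fewer than \(q\) observations other than
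\(i\) are strictly closer to \(\bx_i\) than \(\bx_j\) is. The
\(q\)-nearest-neighbour graph \(Q_q\) joins two observations when either
lists the other. A vertex of degree at most \(q\) in \(G_r\) lists all its
\(G_r\)-neighbours, so
\begin{equation}
G_r\text{ has maximum degree at most }q
\quad\Longrightarrow\quad G_r\subseteq Q_q.
\label{eq:degree}
\end{equation}
Let \(\mathcal D_q\) be the event that some block of some optimal partition
is disconnected in \(Q_q\). For every scaffold \(H\supseteq Q_q\),
\begin{equation}
\{\OPT(H,K)>\OPTu(K)\}\subseteq\mathcal D_q,
\label{eq:failure}
\end{equation}
and we shall bound the probability of the larger event.

\section{Coverage through empty balls}
\label{sec:coverage}

\subsection{Disconnected blocks and deterministic geometry}

Fix \(R>0\) and let \(\Omega=\{\bx:\|\bx\|\le R\}\). Throughout,
\(B(\bz,s)\) is an \emph{open} ball and \(v_d\) is the volume of the unit
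ball. The cells of a partition with means \(\bc\) are the convex sets
\[
C_k=\{\bx\in\Omega:\|\bx-\bc_k\|\le\|\bx-\bc_l\|\text{ for all }l\}.
\]

\begin{definition}[Holes and thick partitions]
A \emph{hole} is an open ball in \(\Omega\) that contains no observation.
For \(a>0\), a partition is \emph{\(a\)-thick} if its means are distinct and
each of its cells contains a ball of radius \(a\).
\end{definition}

\begin{lemma}[A disconnected block leaves a hole]
\label{lem:gap}
Let \(r>0\) and let all observations lie in \(\Omega\). If a block of an
\(a\)-thick optimal partition is disconnected in \(G_r\), there is a hole of
radius \(ar/(4R)\).
\end{lemma}

The hole is found by shrinking the cell towards the midpoint of the shortest
gap between components (Appendix~\ref{app:gap}). The conclusion mentions
neither the partition nor its centres, so a single event accounts for every
way in which they might depend on the data.

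\subsection{Finite-sample nearest-neighbour coverage}

From now on the observations are independent with law \(P\), whose density
\(f\) obeys
\begin{equation}
f\ge\underline f>0\ \text{ on }\Omega,
\qquad f\le\overline f<\infty\ \text{ on }\mathbb R^d.
\label{eq:density}
\end{equation}

\begin{lemma}[Probability of a hole]
\label{lem:hole}
For \(\rho>0\) and \(\eta=\underline fv_d\rho^d\), a hole of radius
\(2\rho\) exists with probability at most \(\eta^{-1}e^{-n\eta}\).
\end{lemma}

Appendix~\ref{app:hole} proves this by a first-moment calculation. To pass
from \(G_r\) to \(Q_q\), we use the rank of \citet{raykov2026}. With
\(\mu=(n-1)\overline fv_dr^d\) and \(0<\delta<1\), it is
\begin{equation}
q_n(r,\delta)=\min\left\{n-1,
\left\lceil\mu+\sqrt{2\mu\log(n/\delta)}+\tfrac23\log(n/\delta)\right\rceil
\right\}.
\label{eq:rank}
\end{equation}
Let \(\mathcal E_a\) be the event that all observations lie in \(\Omega\)
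and every optimal partition is \(a\)-thick.

\begin{proposition}[Coverage of thick optima]
\label{prop:thick}
Assume \eqref{eq:density}. For \(a,r>0\), \(0<\delta<1\) and any integer
\(q\ge q_n(r,\delta)\),
\[
\mathbb P(\mathcal D_q)\le\mathbb P(\mathcal E_a^c)+\eta^{-1}e^{-n\eta}+\delta,
\qquad\eta=\underline fv_d\left(\frac{ar}{8R}\right)^d.
\]
\end{proposition}

This combines the two lemmas with a degree bound
(Appendix~\ref{app:thick}). It remains to choose \(a\). The theorem of
Raykov and Little takes it from the population risk
\(\mathcal Q_P(\bc)=\mathbb E_P\min_k\|\bx-\bc_k\|^2\), whose infimum over
all lists of \(K\) centres we write \(\mathcal Q_P^\star\). The following
hypothesis and constants are theirs.

\begin{assumption}[Regular population optima]
\label{ass:regular}
The law \(P\) satisfies \eqref{eq:density} and
\(\mathbb E_P\|\bx\|^2<\infty\). The set
\(\mathfrak C=\{\bc\in\Omega^K:\mathcal Q_P(\bc)=\mathcal Q_P^\star\}\) is
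nonempty, and each of its members consists of \(K\) distinct interior points
of \(\Omega\).
\end{assumption}

Dominated convergence makes \(\mathcal Q_P\) continuous, so \(\mathfrak C\)
is compact and
\[
\Delta_*=\min_{\bc\in\mathfrak C}\min_{k\ne l}\|\bc_k-\bc_l\|>0,
\qquad
\rho_*=\min_{\bc\in\mathfrak C}\min_k(R-\|\bc_k\|)>0.
\]
Choose \(0<\epsilon_0<\min\{\Delta_*/4,\rho_*/2\}\). Let \(\mathcal U\)
consist of the \(\bc\in\Omega^K\) for which some \(\bc^\star\in\mathfrak C\)
has \(\max_k\|\bc_k-\bc_k^\star\|<\epsilon_0\). With
\(\inf\emptyset=+\infty\), set
\begin{align*}
g&=\inf_{\bc\in\Omega^K\setminus\mathcal U}\{\mathcal Q_P(\bc)-\mathcal Q_P^\star\},&
Z_n&=\sup_{\bc\in\Omega^K}|\mathcal Q_n(\bc)-\mathcal Q_P(\bc)|,\\
\zeta_n&=\mathbb P\{2Z_n\ge g\},&
\tau_R&=P(\mathbb R^d\setminus\Omega),\\
a_0&=\min\{\Delta_*/2-\epsilon_0,\ \rho_*-\epsilon_0\},&
\eta_r&=\underline fv_d\left(\frac{a_0r}{4(2R+a_0)}\right)^d.
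\end{align*}

\begin{theorem}[Coverage of every empirical SSE optimum]
\label{thm:main}
Under Assumption~\ref{ass:regular}, for \(r>0\), \(0<\delta<1\), any integer
\(q\ge q_n(r,\delta)\) and any scaffold \(H\supseteq Q_q\),
\begin{equation}
\mathbb P\{\OPT(H,K)>\OPTu(K)\}\le\mathbb P(\mathcal D_q)
\le\zeta_n+n\tau_R+\min\{1,\eta_r^{-1}e^{-n\eta_r}\}+\delta.
\label{eq:main}
\end{equation}
For every \(1\le V\le n\), the third term is at most
\begin{equation}
\Psi_n(\eta_r,V)=\min\left\{1,\,2(2en/V)^Ve^{-n\eta_r/4}\right\}.
\label{eq:psi}
\end{equation}
\end{theorem}

Theorem~2 of \citet{raykov2026} is the resulting bound on the leftmost
probability with \(V=\lceil2K(d+1)\log_2(2eK)\rceil\), stated for \(n\ge V\)
and \(r\le4(2R+a_0)\). It is therefore contained in Theorem~\ref{thm:main}.
Appendix~\ref{app:main} gives the proof, which only has to check that
\(\mathbb P(\mathcal E_{a_0}^c)\le\zeta_n+n\tau_R\).

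\subsection{Logarithmic rank on compact support}

To obtain a limit from \eqref{eq:main}, one would verify
Assumption~\ref{ass:regular} and show that \(\zeta_n\to0\), as Raykov and
Little do. It is shorter to prove thickness directly from the sample. Put
\(s=R/(3K+3)\), and place \(K+1\) disjoint balls
\(B(\bz_0,3s),\ldots,B(\bz_K,3s)\) in \(\Omega\) along a diameter.

\begin{lemma}[Separation of optimal means]
\label{lem:swap}
If each \(B(\bz_j,s)\) contains at least \(m\) observations, the means of
every optimal partition satisfy \(\|\bc_k-\bc_l\|^2\ge3s^2m/n\) for
\(k\ne l\).
\end{lemma}

If two means were closer, one of them could profitably be moved to some
\(\bz_j\) (Appendix~\ref{app:swap}). Thickness thus depends only on the
counts in \(K+1\) fixed balls. Define
\[
p=\underline fv_ds^d,\qquad a_1=\frac{s\sqrt p}{4},\qquad
\Lambda=\frac{\overline f}{\underline f}\left(\frac{8R}{a_1}\right)^d.
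\]

\begin{corollary}[An explicit logarithmic rank]
\label{cor:compact}
Assume \eqref{eq:density} and \(P(\Omega)=1\), and let
\(q=\lceil5\Lambda\log n\rceil\). For every \(n\ge K\),
\[
\mathbb P(\mathcal D_q)\le(K+1)e^{-np/6}+2n^{-2}.
\]
Hence, with probability tending to one, \(\OPT(H,K)=\OPTu(K)\) for all
\(H\supseteq Q_q\). Almost surely, the union of \(Q_q\) and a minimum
spanning tree uses an \(O(\log n/n)\) fraction of the \(\binom n2\) possible
edges. The hypotheses hold for every finite mixture of nondegenerate
Gaussians conditioned on \(\Omega\).
\end{corollary}

This contains Corollary~1 of \citet{raykov2026}. Its proof, in
Appendix~\ref{app:compact}, applies Proposition~\ref{prop:thick} with
\(a=a_1\) and makes no use of the population risk.

\section{Discussion}
\label{sec:discussion}

Connectivity requires only that each optimal block be the sole occupant of
the interior of a convex cell that is not too thin. The number of faces of
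the cell is irrelevant, which is why the VC dimension drops out. This also
improves the bound. For \(n\ge3\), the third term of \eqref{eq:main} is at
most \(\delta\) once \(n\eta_r\ge\log(n/\delta)\), whereas \eqref{eq:psi}
requires \(n\eta_r\) of about \(4V\log n\), and \(4V=168\) already for
\(d=K=2\). Since both endpoints of each edge in \eqref{eq:degree} list each
other, the probability bounds also hold for the sparser mutual
nearest-neighbour graph.

The constant \(\Lambda\) is uniform over all densities with the given
bounds, but it is large. In a remark after their corollary, Raykov and
Little give a constant in terms of \(a_0\), which can be smaller for a
particular law; Theorem~\ref{thm:main} can replace their theorem in that
calculation. As in their work, the rank is sufficient rather than sharp, the
logarithmic rate is not established for untruncated mixtures, and coverage
does not bound the running time of the dynamic program.

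\appendix
\section{Proofs of the deterministic lemmas}

\subsection{Proof of Lemma~\ref{lem:gap}}
\label{app:gap}

Let \(G_r[A_k]\) be disconnected. Among pairs of observations in different
components, take a closest pair \(\mathbf u,\mathbf v\), at distance \(L\)
and with midpoint \(\bz\). Then \(r<L\le2R\). No observation of \(A_k\) lies
in \(B(\bz,L/2)\): it would be at distance less than \(L\) from both
\(\mathbf u\) and \(\mathbf v\), and in a different component from at least
one of them.

By optimality, \(\mathbf u,\mathbf v\in C_k\), so \(\bz\in C_k\). The cell is
convex with diameter at most \(2R\). Hence the contraction
\[
\bx\longmapsto\bz+\frac r{4R}(\bx-\bz)
\]
maps \(C_k\) into \(C_k\cap B(\bz,L/2)\), and this set contains an open ball
\(B\) of radius \(ar/(4R)\). We have seen that \(B\) contains no observation
of \(A_k\). Since the means are distinct and \(B\) is an open subset of
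\(C_k\), its points are strictly closer to \(\bc_k\) than to any other mean.
It therefore contains no observation of any other block, and is a hole.
\qed

\subsection{Proof of Lemma~\ref{lem:swap}}
\label{app:swap}

One of the \(K+1\) disjoint balls \(B(\bz_j,3s)\) contains none of the \(K\)
means. Reassign the whole block \(A_l\) to the centre \(\bc_k\). Because
\(\bc_l\) is its mean, the cost rises by exactly
\(|A_l|\,\|\bc_k-\bc_l\|^2\). Now move the unused centre \(\bc_l\) to
\(\bz_j\) and assign to it the observations in \(B(\bz_j,s)\). Each of these
cost at least \((2s)^2\) and now costs at most \(s^2\). By \eqref{eq:lloyd},
no assignment to \(K\) centres costs less than \(\OPTu(K)\), so
\(n\|\bc_k-\bc_l\|^2-3s^2m\ge0\). \qed

\section{Proofs of the probability bounds}

We use Bernstein's inequality in the following form
\citep[Chapter~2]{boucheron2013}. If \(N\) is binomial with mean \(\nu\) and
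\(t>0\), then
\begin{equation}
\max\bigl\{\mathbb P(N\ge\nu+t),\ \mathbb P(N\le\nu-t)\bigr\}
\le\exp\left\{-\frac{t^2}{2(\nu+t/3)}\right\}.
\label{eq:bernstein}
\end{equation}

\subsection{Proof of Lemma~\ref{lem:hole}}
\label{app:hole}

Let \(W=\{\by:\|\by\|\le R-\rho,\ \min_i\|\by-\bx_i\|\ge\rho\}\) be the set
of centres of holes of radius \(\rho\). Every ball of radius \(\rho\) in
\(\Omega\) has mass at least \(\eta\), so
\(\mathbb P(\by\in W)\le e^{-n\eta}\) for each fixed \(\by\). Integrating
over \(\by\) gives \(\mathbb E\,P(W)\le e^{-n\eta}\). If \(B(\bz,2\rho)\) is
a hole, then \(B(\bz,\rho)\subseteq W\), and so \(P(W)\ge\eta\). By Markov's
inequality this has probability at most \(\eta^{-1}e^{-n\eta}\). \qed

\subsection{Proof of Proposition~\ref{prop:thick}}
\label{app:thick}

Suppose that \(\mathcal E_a\) holds, that there is no hole of radius
\(ar/(4R)\), and that \(G_r\) has maximum degree at most \(q\). By
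Lemma~\ref{lem:gap} and \eqref{eq:degree}, every optimal block is then
connected in \(G_r\subseteq Q_q\). Lemma~\ref{lem:hole}, with
\(\rho=ar/(8R)\), shows that the second condition fails with probability at
most \(\eta^{-1}e^{-n\eta}\).

The third condition is automatic if \(q\ge n-1\). Otherwise
\(q\ge\mu+t\), where \(u=\log(n/\delta)\) and \(t=\sqrt{2\mu u}+2u/3\). Since
\(t(t-2u/3)\ge2\mu u\), we have \(t^2\ge2u(\mu+t/3)\). Given \(\bx_i\), the
degree of \(i\) in \(G_r\) is binomial with mean at most \(\mu\). By
\eqref{eq:bernstein}, it exceeds \(q\) with probability at most
\(e^{-u}=\delta/n\). Summing over \(i\) gives the term \(\delta\). \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Outside an event of probability at most \(\zeta_n+n\tau_R\), we have
\(2Z_n<g\) and all observations lie in \(\Omega\). The means \(\bc\) of any
optimal partition then lie in \(\Omega^K\) and minimize \(\mathcal Q_n\). For
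\(\bc^\star\in\mathfrak C\),
\[
\mathcal Q_P(\bc)\le\mathcal Q_n(\bc)+Z_n\le\mathcal Q_n(\bc^\star)+Z_n
\le\mathcal Q_P^\star+2Z_n<\mathcal Q_P^\star+g,
\]
so \(\bc\in\mathcal U\). The means are therefore at least
\(\Delta_*-2\epsilon_0\ge2a_0\) apart and at least
\(\rho_*-\epsilon_0\ge a_0\) from the boundary of \(\Omega\). Thus
\(B(\bc_k,a_0)\subseteq C_k\) for every \(k\), and \(\mathcal E_{a_0}\)
holds. Apply Proposition~\ref{prop:thick} with \(a=a_0\). Its \(\eta\) is at
least \(\eta_r\), and \(\eta^{-1}e^{-n\eta}\) decreases in \(\eta\). Together
with \eqref{eq:failure} and the trivial bound of one, this proves
\eqref{eq:main}.

For \eqref{eq:psi}, note that \((2en/V)^V\) increases in \(V\) on \([1,n]\),
its logarithmic derivative being \(\log(2n/V)\). Hence
\(2(2en/V)^Ve^{-n\eta_r/4}\ge4en\,e^{-n\eta_r/4}\). The right side exceeds
\(1\) if \(n\eta_r<1\), and exceeds \(\eta_r^{-1}e^{-n\eta_r}\) if
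\(n\eta_r\ge1\). \qed

\subsection{Proof of Corollary~\ref{cor:compact}}
\label{app:compact}

The count in \(B(\bz_j,s)\) is binomial with mean \(\nu\ge np\). By
\eqref{eq:bernstein} with \(t=2\nu/3\), it falls below \(np/3\) with
probability at most \(e^{-2\nu/11}\le e^{-np/6}\). If none of the \(K+1\)
counts does so, Lemma~\ref{lem:swap} separates the means of every optimal
partition by at least \(s\sqrt p=4a_1\). Since \(p\le1\), we have
\(a_1\le R\). Contracting \(\Omega\) towards \(\bc_k\in\Omega\) by the factor
\(a_1/R\) gives a ball of radius \(a_1\). This ball lies in \(\Omega\) and
within distance \(2a_1\) of \(\bc_k\), hence in \(C_k\). Therefore
\(\mathbb P(\mathcal E_{a_1}^c)\le(K+1)e^{-np/6}\).

In Proposition~\ref{prop:thick}, take \(a=a_1\) and \(\delta=n^{-2}\), and
choose \(r\) so that \(n\eta=3\log n\). Then
\(\eta^{-1}e^{-n\eta}\le n^{-2}\) and \(\mu\le\Lambda n\eta=3\Lambda\log n\).
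As \(\Lambda\ge8\), the expression inside the ceiling in \eqref{eq:rank} is
at most
\[
3\left(\Lambda+\sqrt{2\Lambda}+\tfrac23\right)\log n\le5\Lambda\log n.
\]
Thus \(q\ge q_n(r,\delta)\), and the probability bound follows.

Because \(P\) has a density, almost surely no two observations are
equidistant from a third. Each observation then lists at most \(q\) others,
so \(Q_q\) and a spanning tree together have at most \(nq+n-1\) edges, an
\(O(\log n/n)\) fraction of \(\binom n2\). Finally, a finite mixture of
nondegenerate Gaussians has a continuous positive density. On the compact
set \(\Omega\) it is bounded above and away from zero, and conditioning on
\(\Omega\) multiplies it there by a constant. \qed

\end{document}
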